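# Tight Round Bounds for Approximate Hitting Set in the High-Load Gossip Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Hinnenthal, Scheideler and Struijs gave a gossip algorithm for the hitting set problem with $n$ nodes, $n$ randomly distributed points, $s$ publicly known sets and optimum $d$. It finds a solution of size $O(d\log(ds))$ in $O(d\log n)$ rounds. We show that for polynomially many points, an $\alpha$-approximation with communication work $W$ per node and round takes
$$\Theta\left(\min\left\{d,\frac{\log s}{\log\alpha}\right\}\cdot\frac{\log n}{\log W}\right)$$
rounds. This holds if $\alpha$ is at least $1+\epsilon$ times the greedy ratio (about $\ln s$), $s\ge(\alpha d\log n)^3$, and $(\alpha d\log n)^4\le W\le n^{1/4}$.

The lower bound allows arbitrary messages, unlimited computation and even a free choice of communication partners. Its instances have $W\cdot\mathrm{poly}(d,\log n)$ points per node. The upper bound also covers one point per node. Finally, beating the greedy bound by a factor $1-\epsilon$ on $m$ points requires $\Omega(m/(nWd^2\log n))$ rounds, provided that $2\le d\le n^{1/4}$, $s\ge(d\log n)^{2/\epsilon}$ and $n\le m\le \mathrm{poly}(n)$.

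## 1 Introduction

### 1.1 The hitting set problem

Let $\mathcal S$ be a collection of at most $s$ subsets of a finite universe, and let $X$ be a set of *points* of that universe. A *hitting set* is a subset of $X$ that meets every member of $\mathcal S$. We write $d$ for the minimum size of a hitting set and assume $d,s\ge2$. An *$\alpha$-approximation* is a hitting set of size at most $\alpha d$. Exchanging the roles of points and sets gives the set cover problem, so our results apply to it as well.

Hinnenthal, Scheideler and Struijs [13] treat hitting set as an LP-type problem and solve it with a gossip version of Clarkson's algorithm [8]. For $|X|=n$ they obtain size $O(d\log(ds))$ in $O(d\log n)$ rounds, with work $O(d\log(ds)+\log n)$ per round. The factor $d$ in the runtime arises because an iteration is only guaranteed to replicate one of the $d$ points of an optimal solution. We ask whether this factor is needed when an approximation suffices, and how small the solution can be made.

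Our yardstick for the size is the greedy bound
$$\kappa=\frac{\ln s}{\ln(d/(d-1))},\qquad\text{which satisfies}\quad (d-1)\ln s\le\kappa\le d\ln s .$$
We recall its short proof in the relaxed form needed later. For a set $A$ of points, let $\mathcal S(A)$ be the members of $\mathcal S$ that $A$ misses. Given a parameter $D\ge d$, a point is *useful* for $A$ if $\mathcal S(A)\neq\emptyset$ and the point lies in at least $|\mathcal S(A)|/D$ members of $\mathcal S(A)$. Unless $A$ is a hitting set, every optimal solution contains a point that is useful for $A$.

**Lemma 1** (cf. [14, 9]). *Let $\lambda\ge1$ and $D=1+\lambda(d-1)$. If $A$ is built from the empty set by repeatedly adding a useful point, then $|A|\le\lambda\kappa+1$.*

*Proof.* Some set is still missed before the last addition, so $s(1-1/D)^{|A|-1}\ge1$. By concavity of the logarithm,
$$-\ln(1-1/D)=\ln\Big(1+\frac1{\lambda(d-1)}\Big)\ge\frac1\lambda\ln\frac d{d-1}.$$
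Hence $|A|-1\le\lambda\kappa$. ∎

### 1.2 Network Model

We use the gossip model of [13]. There are $n$ nodes that work in synchronous rounds. A node can *push* a message to a uniformly random node or *pull* one from a uniformly random node. Messages arrive at the start of the next round.

The universe has polynomial size, and a *word* consists of $\Theta(\log n)$ bits, enough to name a point. Pushing $j\ge1$ words to one node costs $j$, as for the bases pushed in [13]. A pull that asks for up to $j$ words costs $j+1$. The *work* of a node is the total cost of its operations in a round.

All nodes know $\mathcal S$ and $d$. Each point of $X$ is initially given to an independent, uniformly random node. An algorithm *succeeds* if every node outputs a hitting set of the required size.

Our algorithm runs on anonymous nodes that know $\log n$ up to a constant factor. Our lower bounds allow identifiers, shared random bits and unlimited local computation. They also hold in the *addressed model*, in which each node may send a total of $W$ words per round to nodes of its choice. This covers overlay networks of degree $W$ and is a relaxation of the node-capacitated clique [3].

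Throughout, $\log$ is the binary logarithm and $n$ is sufficiently large. "W.h.p." means with probability at least $1-n^{-c'}$ for any desired constant $c'$.

### 1.3 Related Work

Brönnimann and Goodrich [5] applied Clarkson's reweighting to hitting sets, and [13] brought this approach to the gossip model. We know of no faster gossip algorithm for the problem. We also know of no lower bound beyond the time needed to spread the answer; see Haeupler and Malkhi [11] for the spreading time with and without addresses.

Greedy algorithms with decreasing thresholds achieve a logarithmic ratio in $O(\log s)$ global phases, in streaming [9] and in MapReduce [12]. Chakrabarti and Wirth [7] showed that $p$ semi-streaming passes suffice for ratio $(p+1)s^{1/(p+1)}$, and that this is optimal up to a factor $O(p^3)$. For a logarithmic ratio, their bounds on the number of passes differ by a factor $\log\log s$. Their lower bound encodes a pointer as the difference of two sets. Assadi and Sundaresan [2] recently proved multi-pass space lower bounds through a reduction from pointer chasing that uses random sets. The encoding in Section 2.2 is a variant of these ideas.

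Round lower bounds for pointer chasing were proved by Nisan and Wigderson [18], and for randomly partitioned inputs by Chakrabarti, Cormode and McGregor [6]. Nanongkai, Das Sarma and Pandurangan [16] made each pointer step cost the diameter of a specially designed network in which two nodes hold the input. We need each step to cost a broadcast even though the input is spread at random and the algorithm may choose its own links.

For the size of the solution, Feige [10] established the computational threshold $\ln s$ using partition systems. Nisan [17] proved a two-party communication threshold at ratio $\frac12\log s$, which is $\kappa/d$ for $d=2$. Assadi [1] gave lower bounds for randomly partitioned set cover instances, and McGregor and Vu [15] combined random partitions with multiparty disjointness for maximum coverage. Section 4 adapts these constructions and the direct-sum method of Bar-Yossef et al. [4] to our setting.

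### 1.4 Our Results

In Section 2 we prove our main lower bound.

**Theorem 2.** *Let $\alpha\ge2$, $d\le n^{1/4}$, $s\ge(\alpha d\log n)^3$ and $\log n\le W\le n^{1/4}$. There is a collection $\mathcal S$ of at most $s$ sets with the following property. Every algorithm with work $W$ that finds an $\alpha$-approximation with probability at least $2/3$, on all instances with optimum $d$ and $O(d^4Wn\log^2n)$ points, needs*
$$\Omega\left(\min\left\{d,\frac{\log s}{\log\alpha}\right\}\cdot\frac{\log n}{\log W}\right)$$
*rounds. This holds in both the gossip model and the addressed model.*

The proof plants a path, one arc at a time, among many random arcs. We couple the executions with and without the latest arc, and show that most nodes cannot notice that arc until one more broadcast time has passed.

In Section 3 we give a matching algorithm.

**Theorem 3.** *Fix $\epsilon>0$. Let $|X|\le \mathrm{poly}(n)$, $\alpha\ge2$, $\alpha d\ge(1+\epsilon)\kappa+1$, and let $C$ be an integer with $c\log n\le C\le n$ for a sufficiently large constant $c$. W.h.p., the Greedy Clarkson Algorithm finds an $\alpha$-approximation in*
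$$O\left(\min\left\{d,\left\lceil\frac{\log s}{\log\alpha}\right\rceil\right\}\cdot\frac{\log n}{\log C}\right)$$
*gossip rounds with work $O(C\alpha^2d\log^2n)$.*

For example, for $s\ge8$ it finds a hitting set of size at most $(1+\epsilon)d\ln s+1$ in
$$O\left(\min\left\{d,\frac{\log s}{\log\log s}\right\}\cdot\frac{\log n}{\log\log n}\right)$$
rounds. The work is then $O(d\log^2s\log^3n)$, which exceeds that of [13] by a factor polylogarithmic in $s$ and $n$. The new step in the analysis is to show that a phase either makes much more than constant-factor progress or replicates many optimal points at once.

**Corollary 4.** *Fix $\epsilon>0$. Let $\alpha d\ge(1+\epsilon)\kappa+1$, $s\ge(\alpha d\log n)^3$, $(\alpha d\log n)^4\le W\le n^{1/4}$ and $nW^2\le m\le\mathrm{poly}(n)$. For instances with at most $m$ points, the worst-case number of gossip rounds needed for an $\alpha$-approximation with work $W$ is*
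$$\Theta\big(\min\{d,\log s/\log\alpha\}\cdot\log n/\log W\big).$$

*Proof.* The instances of Theorem 2 have $o(nW^2)$ points. Theorem 3 with $C=\lfloor W^{1/3}\rfloor$ uses work $O(W^{5/6})$. ∎

Thus, in this range and for a logarithmic ratio, the factor $d$ is necessary precisely while $d=O(\log s/\log\log s)$.

In Section 4 we show that the condition on $\alpha$ is sharp.

**Theorem 5.** *Fix $0<\epsilon\le1/2$. Let $2\le d\le n^{1/4}$, $s\ge(d\log n)^{2/\epsilon}$ and $n\le m\le\mathrm{poly}(n)$. There is a collection $\mathcal S$ of at most $s$ sets with the following property. Every algorithm with work $W$ that finds a hitting set of size at most $(1-\epsilon)\kappa$ with probability at least $2/3$, on all instances with optimum $d$ and at most $m$ points, needs $\Omega(m/(nWd^2\log n))$ rounds. This holds in both models.*

Both lower bounds rely on a node holding more points than it can send, although polylogarithmically many suffice in Theorem 2 when $d$ and $W$ are polylogarithmic. They do not settle the case $|X|=n$ considered in [13]. For that case our contribution is Theorem 3.

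## 2 Lower Bound on the Number of Rounds

We first put both models into one form. In a *protocol*, what a node sends in a round depends only on its input, the shared random bits and the messages it received in earlier rounds. We enforce the work and round limits on all inputs, including those that violate the promise on $d$.

A protocol is *$\Delta$-bounded* if each node sends to at most $\Delta$ nodes per round, and the messages of a round, with their senders and receivers, can be encoded in $O(n\Delta\log n)$ bits. An algorithm in the addressed model is $W$-bounded.

For a gossip algorithm, split each round into two, the first for pushes and requests and the second for replies. If each node answers at most $6W$ requests per round, the protocol is $6W$-bounded. The number of requests reaching a node in a round is dominated by a binomial variable of mean $W$, so it exceeds $6W$ with probability at most $2^{-6W}$. For $W\ge\log n$ and at most $n$ rounds, the success probability therefore drops by only $o(1)$.

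The *transcript* $\Pi_t$ lists all messages of the first $t$ rounds. The *view* of a node is the part of the transcript that it sent or received. A node's input is *consistent* with a view if, on that input and the listed incoming messages, the node sends exactly the listed outgoing messages. We write $\mathrm{TV}$ for total variation distance and use the identity $\mathrm{TV}(P,P')=\mathbb E_P[(1-P'/P)_+]$. Two standard facts will be needed.

**Lemma 6.** *Suppose that the inputs of the nodes in a deterministic protocol are independent. Then $\Pr[\Pi_t=\pi]$ is the product, over all nodes, of the probability that the node's input is consistent with its view in $\pi$. Given $\Pi_t=\pi$, the inputs remain independent, and each has its original distribution conditioned on this consistency.*

*Proof.* By induction on the rounds, an input vector produces $\pi$ if and only if every node's input is consistent with its view. ∎

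**Lemma 7.** *Let $Y_1,\dots,Y_Q$ be independent, and let $\Pi$ take at most $2^\ell$ values. Then*
$$\frac1Q\sum_{i}\mathbb E\big[\mathrm{TV}(\mathrm{law}(Y_i\mid\Pi),\mathrm{law}(Y_i))\big]\le\sqrt{\ell/(2Q)} .$$

*Proof.* By independence, the mutual informations satisfy $\sum_iI(Y_i;\Pi)\le H(\Pi)\le\ell$. Apply Pinsker's inequality and then Jensen's inequality. ∎

### 2.1 Finding a planted path

Let $1\le k\le n^{1/4}$ and $2\le\Delta\le6n^{1/4}$, and consider a $\Delta$-bounded protocol. Put
$$\tau=\left\lfloor\frac{\log n}{2\log(2\Delta+1)}\right\rfloor\ge1 .$$
Choose an integer $\ell=\Theta(kn\Delta\log^2n)$ such that $\Pi_{k\tau}$ takes at most $2^\ell$ values. Let $Q=50k^2\ell$ and $N=n^7$.

Take disjoint vertex sets $V_0,\dots,V_k$ of size $N$, and fix a source $p_0\in V_0$. For $1\le j\le k$, layer $j$ has $Q$ *slots*. We make the following choices uniformly and independently:

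- Each slot is given to a random node, its *owner*. A node's input is the content of its slots.
- Each slot of layer $j$ is filled with a random arc from $V_{j-1}\times V_j$.
- For each $j$ we choose a slot $e_j$ of layer $j$ and a vertex $p_j\in V_j$.

Let $Z=(e_1,p_1,\dots,e_k,p_k)$ and $a_j=(p_{j-1},p_j)$. For $0\le j\le k$, the input $I_j$ is obtained by overwriting slots $e_1,\dots,e_j$ with $a_1,\dots,a_j$. The task is to find $p_k$ on input $I_k$.

By the Chernoff bounds, with probability $1-o(1)$ every node owns at most $2Q/n$ slots of each layer. Fix such owners, and fix the random bits of the protocol. Given $Z$, the inputs of the nodes in each $I_j$ are then independent. Define
$$\theta_j=\mathrm{TV}\Big(\big(Z,\Pi_{(j-1)\tau}(I_{j-1})\big),\ \big(Z,\Pi_{(j-1)\tau}(I_j)\big)\Big).$$
This measures how visible the $j$th arc is after $(j-1)\tau$ rounds. Since $\Pi_0$ is empty, $\theta_1=0$. We first show that an invisible arc stays hidden from most nodes for $\tau$ more rounds.

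**Lemma 8.** *For $1\le j\le k$, the pairs $(Z,I_{j-1})$ and $(Z,I_j)$ can be coupled, with the same $Z$, so that the following holds with probability at least $1-\theta_j$. There is a set of at most $\sqrt n$ nodes, including the owner of $e_j$, outside which every node has the same input and the same view after $j\tau$ rounds in both executions.*

*Proof.* Given $Z$, couple the two transcripts of the first $(j-1)\tau$ rounds optimally. They agree with overall probability $1-\theta_j$.

Given $Z$, the input distributions differ only at the owner $u$ of $e_j$. When the transcripts agree, Lemma 6 therefore lets us draw the same input in both executions for every node other than $u$. Draw all remaining inputs from their respective conditional distributions.

Call a node *affected* if it is $u$ or if its two views differ. When the transcripts agree, only $u$ is affected after $(j-1)\tau$ rounds. An unaffected node sends the same messages in both executions. So a node can only become affected by receiving a message from an affected node in one of the two executions. The number of affected nodes thus grows by a factor of at most $2\Delta+1$ per round, and $(2\Delta+1)^\tau\le\sqrt n$. ∎

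The next arc is planted at a random node, which is unlikely to be affected. This gives the following recursion.

**Lemma 9.** *For $2\le j\le k$, we have $\theta_j\le\theta_{j-1}+2/\sqrt n+1/(10k)$.*

*Proof.* Let $t=(j-1)\tau$. For $i\in\{j-2,j-1\}$ and a slot $e$ of layer $j$, let $\mu^i_e$ be the distribution of the content of $e$ in $I_i$, conditioned on $Z$ and $\Pi_t(I_i)$. The coordinates of $Z$ with index above $i$ are independent of $I_i$ and the earlier coordinates. Hence they are independent of the family $(\mu^i_e)_e$. For a distribution $\mu$ on arcs, put
$$\varphi(\mu)=\big(1-N^2\mu(a_j)\big)_+\in[0,1].$$

Given $Z$, the input $I_j$ is distributed as $I_{j-1}$ conditioned on slot $e_j$ containing $a_j$. This event has probability $N^{-2}$. By Bayes' rule, the probability of a transcript under $I_j$ is $N^2\mu^{j-1}_{e_j}(a_j)$ times its probability under $I_{j-1}$. Averaging over $e_j$ gives
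$$\theta_j=\mathbb E\big[\varphi(\mu_{e_j}^{j-1})\big]=\frac1Q\sum_e\mathbb E\big[\varphi(\mu^{j-1}_e)\big].$$

Now couple $I_{j-2}$ and $I_{j-1}$ by Lemma 8, and suppose that the coupling succeeds. An owner outside the exceptional set has the same input distribution given $Z$, and the same view after $t$ rounds, in both executions. By Lemma 6, $\mu^{j-1}_e=\mu^{j-2}_e$ for all its slots $e$ of layer $j$. The exceptional nodes own at most a $2/\sqrt n$ fraction of that layer. Therefore
$$\theta_j\le\theta_{j-1}+\frac2{\sqrt n}+\frac1Q\sum_e\mathbb E\big[\varphi(\mu^{j-2}_e)\big].$$

The arc $a_j=(p_{j-1},p_j)$ is uniform and independent of $\mu^{j-2}_e$. So the average of $\varphi(\mu_e^{j-2})$ over $a_j$ is the total variation distance of $\mu_e^{j-2}$ from the uniform distribution. Given $Z$, the contents of layer $j$ in $I_{j-2}$ are independent and uniform. Lemma 7 thus bounds the last term by $\sqrt{\ell/(2Q)}=1/(10k)$. ∎

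**Lemma 10.** *After $k\tau$ rounds of a $\Delta$-bounded protocol on input $I_k$, a uniformly random node outputs $p_k$ with probability at most $1/10+o(1)$.*

*Proof.* Lemma 9 gives $\theta_k\le2k/\sqrt n+1/10$. Since $I_{k-1}$ is independent of $p_k$, each node outputs $p_k$ on that input with probability at most $1/N$. By Lemma 8, a random node does so on $I_k$ with probability at most $1/N+1/\sqrt n+\theta_k$. Finally, average over the owners and the random bits. ∎

### 2.2 From paths to hitting sets

We now take the arcs as points. Let $V'=V_0\cup\dots\cup V_{k-1}$. For $\sigma\subseteq V'$ with $p_0\in\sigma$, the *cut* $S_\sigma$ consists of all arcs whose tail is in $\sigma$ and whose head is not. A path from $p_0$ to $V_k$ hits every cut. A small collection of cuts suffices to force every small hitting set to contain such a path.

**Lemma 11.** *There is a collection of at most $(14\alpha)^k\cdot5\alpha k\ln(kN)+1$ cuts with the following property. If a set $Y$ of at most $4\alpha k$ arcs with distinct tails hits all of them, then $Y$ contains a path from $p_0$ to $V_k$.*

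*Proof.* Form $\sigma$ from $p_0$ by adding each other vertex of $V'$ independently with probability $1/(1+4\alpha)$. Let $P,P'\subseteq V'\setminus\{p_0\}$ be disjoint, with $|P|\le k$ and $|P'|\le4\alpha k$. The probability that $\sigma$ contains $P$ and avoids $P'$ is at least
$$(1+4\alpha)^{-k}\Big(1+\frac1{4\alpha}\Big)^{-4\alpha k}\ge\big(e(1+4\alpha)\big)^{-k}\ge(14\alpha)^{-k}.$$
There are at most $(kN)^{5\alpha k}$ such pairs. By a union bound, some choice of $\lfloor(14\alpha)^k\,5\alpha k\ln(kN)\rfloor+1$ sets $\sigma$ serves all pairs.

Suppose that following the arcs of $Y$ from $p_0$ ends before $V_k$. Let $P$ be the vertices visited after $p_0$, and let $P'$ be the tails of arcs of $Y$ outside $P\cup\{p_0\}$. One of the chosen sets $\sigma$ contains $P$ and avoids $P'$. Every arc of $Y$ with its tail in $\sigma$ lies on the followed path, so its head is in $P$. Hence $Y$ misses $S_\sigma$. ∎

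To prove Theorem 2, let $\Delta=6W$ and
$$k=\min\left\{d,\left\lfloor\frac{\log s}{2\log(14\alpha)}\right\rfloor\right\},\qquad r=\lfloor d/k\rfloor .$$
The assumption on $s$ gives $k\ge1$, and $k=\Omega(\min\{d,\log s/\log\alpha\})$.

Let $\mathcal S$ consist of $r$ copies of the collection from Lemma 11, on disjoint universes, together with $d-rk$ singleton sets on new points. Then
$$|\mathcal S|\le(14\alpha)^k\cdot6\alpha d\ln(kN)\le\sqrt s\cdot\sqrt s=s .$$
Let $X$ consist of the singleton points and of an independent input $I_k$ in each copy. The singleton points are also placed at random. There are at most $dQ=O(d^4Wn\log^2n)\le n^3$ points.

With probability $1-O(1/n)$, all arcs in $X$ have distinct tails. In that case the planted path is the only path from $p_0$ to $V_k$ in each copy. By Lemma 11, each copy then needs exactly $k$ points, so the optimum is $d$. The owners are independent of the contents of the slots, so the points are distributed as the model requires.

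A hitting set of size at most $\alpha d$ uses more than $4\alpha k$ points in fewer than $d/(4k)<r/2$ copies. In each of the other copies it contains the planted path and thus reveals $p_k$.

Suppose that an algorithm succeeds with probability $2/3$ within $k\tau/2$ rounds. It yields a $\Delta$-bounded protocol with at most $k\tau$ rounds. By averaging, there is a fixed copy for which a random node finds $p_k$ with probability at least $1/3-o(1)$. The other copies, the singletons and their placement can be generated from the shared random bits. This contradicts Lemma 10. Since $\tau=\Omega(\log n/\log W)$, Theorem 2 follows.

## 3 Greedy Clarkson Algorithm

As in the High-Load Clarkson Algorithm of [13], nodes exchange tentative solutions and replicate the points that would improve them. Here the tentative solutions are partial greedy solutions. Set
$$\lambda=\frac{\alpha d-1}{\kappa},\qquad D=1+\lambda(d-1),\qquad\delta=\frac{\epsilon}{2+\epsilon},$$
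$$\eta=\frac{\delta}{3\alpha},\qquad q=\left\lceil\frac{c\ln n}{\eta}\right\rceil,\qquad L=\left\lceil\frac{2\log n}{\log C}\right\rceil+1 .$$
Usefulness refers to this value of $D$. Since $\lambda\ge1+\epsilon$ and $\kappa\le d\ln s$, we have
$$1-\frac dD\ge\frac{\lambda-1}{\lambda+1}\ge\delta\qquad\text{and}\qquad\frac dD\le\frac2\lambda\le\frac{4\ln s}{\alpha}.\tag{1}$$

Each node $v$ keeps a set $X_v$, initially its input, and a partial solution $A_v$, initially empty.

**Algorithm 1:** Greedy Clarkson Algorithm at node $v$.

```
1  repeat                                        // a phase
2    repeat 2L times                             // an iteration
3      while some x in X_v is useful for A_v: add x to A_v
4      pull A_u from q random nodes u
5      for each x in X_v that is useful for some pulled A_u:
6        push x to C random nodes
7      add the points pushed to v to X_v
8    repeat L times                              // agreement
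9      push A_v to C random nodes
10     replace A_v by the best of A_v and the sets received
11 until A_v is a hitting set
12 output A_v
```

In line 10, the best set is the one that misses the fewest members of $\mathcal S$, with ties broken lexicographically. A phase takes $O(L)$ rounds.

Every $A_v$ is built by adding useful points, possibly at several nodes in turn. Hence $|A_v|\le\lambda\kappa+1=\alpha d$ at all times, by Lemma 1. When we refer to $A_v$ in an iteration, we mean its value after line 3.

### 3.1 Work and replication

We first check that line 6 is cheap even if a node holds many points.

**Lemma 12.** *W.h.p., in every iteration and for all nodes $u,v$, only $O(\alpha d\log n)$ points of $X_v$ are useful for $A_u$.*

*Proof.* A *delivery* is the initial placement of a point or a single push in line 6. List the deliveries in time order, using a fixed order within each round. Given the past and the point being delivered, the destination of a delivery is uniform.

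Fix nodes $u\ne v$ and a set $A\subseteq X$ with $|A|\le\alpha d$. Consider the deliveries to $u$ or $v$ of points that are useful for $A$. The probability that there are at least $M$ of them and that the first $M$ all go to $v$ is at most $2^{-M}$.

Take $M=\lceil\alpha d\log(|X|+1)+(c+2)\log n\rceil$. By a union bound, w.h.p. this happens for no $u$, $v$ and $A$. After line 3, no point of $X_u$ is useful for $A_u$. Hence fewer than $M$ points of $X_v$ are. ∎

The work is therefore $O(q\alpha d+qMC+C\alpha d)=O(C\alpha^2d\log^2n)$. Next we need a standard bound on push spreading.

**Lemma 13.** *Suppose that $i\ge1$ nodes each push an item to $C$ random nodes. W.h.p., more than $\min\{i\sqrt C,n/4\}$ nodes receive it. If $i\ge n/4$, then w.h.p. all nodes receive it.*

*Proof.* Let $y=\lfloor\min\{i\sqrt C,n/4\}\rfloor$. For $C\ge16$, the probability of at most $y$ receivers is at most
$$\binom ny(y/n)^{iC}\le e^y(y/n)^{iC-y}\le(4e)^y4^{-iC}\le2^{-C}.$$
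If $i\ge n/4$, some node is missed with probability at most $ne^{-C/4}$. ∎

Thus an item reaches all nodes after $L$ steps in which all its holders push it. These steps need not be consecutive. In particular, all nodes have the same $A_v$ at the end of each phase, and they all stop together, w.h.p.

Call a point *popular* in an iteration if it is useful for $A_v$ at $\eta n$ or more nodes $v$.

**Lemma 14.** *Over any polynomial number of rounds, w.h.p. each point is popular in at most $L$ iterations.*

*Proof.* Suppose that $x$ is popular. A holder of $x$ fails to pull a set for which $x$ is useful with probability at most $(1-\eta)^q\le n^{-c}$. So w.h.p. all holders push $x$. After $L$ such iterations, $x$ belongs to every $X_v$ by Lemma 13. From then on it is never useful for any $A_v$ after line 3. ∎

### 3.2 The number of phases

We assume the above events for polynomially many rounds. This suffices because the bound we derive is $O(d)$ phases.

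Fix an optimal hitting set $B$. By Lemma 14, there are at most $dL$ pairs of a point of $B$ and an iteration in which that point is popular. We call these *popular pairs*.

Let $\gamma=\alpha/\log\alpha$, so that $\alpha^{1/3}\le\gamma\le\alpha$. A phase is *successful* if it reduces the number of sets missed by the common solution by a factor of at least $\gamma$. There are at most $1+3\log s/\log\alpha$ successful phases. Every other phase uses up many popular pairs.

**Lemma 15.** *In each of the last $L$ iterations of an unsuccessful phase, at least $\delta d\log\alpha/(8\ln s)$ points of $B$ are popular.*

*Proof.* Let $A$ be the common solution at the start of the phase, and let $R=|\mathcal S(A)|$. Assign each member of $\mathcal S(A)$ to one point of $B$ that hits it. Let $w(x)$ be the number of sets assigned to $x$, so that $\sum_{x\in B}w(x)=R$.

Fix one of the last $L$ iterations. Let $g_v(x)\le w(x)$ be the number of sets assigned to $x$ that $A_v$ still misses. If $x$ is not useful for $A_v$, then $g_v(x)<|\mathcal S(A_v)|/D$. As the phase is unsuccessful, $|\mathcal S(A_v)|>R/\gamma$. By (1), every node $v$ therefore satisfies
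$$\sum_{x\in B\text{ useful for }A_v}g_v(x)\ \ge\ \Big(1-\frac dD\Big)|\mathcal S(A_v)|\ \ge\ \frac{\delta R}\gamma .\tag{2}$$

Call $x$ *heavy* at $v$ if $g_v(x)\ge R/D$. During the iterations of a phase, $A_v$ only grows and misses at most $R$ sets. So a point that is heavy at $v$ now has been useful for $A_v$ in every iteration of the phase so far. There have been more than $L$ such iterations. By Lemma 14, every point is thus heavy at fewer than $\eta n$ nodes.

Now average (2) over $v$. A point $x$ that is not popular contributes at most $\eta w(x)$ to the left side. A popular point contributes at most $\eta w(x)$ from the nodes where it is heavy, and at most $R/D$ from the others. If $b$ points of $B$ are popular, it follows that
$$\frac{\delta R}{\gamma}\le\eta R+\frac{bR}D .$$
Since $\eta\le\delta/(2\gamma)$, we get $b\ge\delta D/(2\gamma)$. By (1), $D\ge\alpha d/(4\ln s)$, which gives the claim. ∎

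As there are at most $dL$ popular pairs, at most $8\ln s/(\delta\log\alpha)$ phases are unsuccessful. The total number of phases is therefore $O(\lceil\log s/\log\alpha\rceil)$. It remains to bound it by $O(d)$.

**Lemma 16.** *The algorithm executes $O(d)$ phases.*

*Proof.* We have $\alpha\ge\kappa/d\ge(\ln s)/2$, so $\log s\le3\alpha$. If $d>3\alpha$, the bound just proved is already $O(d)$.

Otherwise $\eta\le1/d$. In any iteration before the last phase, no $A_v$ is a hitting set, so each $A_v$ has a useful point in $B$. Some point of $B$ is then useful at $n/d\ge\eta n$ or more nodes. Each phase but the last thus contains at least $2L$ popular pairs, and there are at most $d/2+1$ phases. ∎

Multiplying the number of phases by $O(L)=O(\log n/\log C)$ proves Theorem 3.

## 4 Lower Bound on the Size of the Hitting Set

We turn to Theorem 5. In this section, let $N=m-d$ and take the universe $[N]\times[d]$. We call $\{i\}\times[d]$ the $i$th *group*. For $\sigma\in[d]^N$, let $S_\sigma=\{(i,\sigma_i):i\in[N]\}$. A full group hits every such set.

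Call a set of points *thin* if it has fewer than $d$ points, or if it has at most $(1-\epsilon)\kappa$ points, all in different groups.

**Lemma 17.** *There is a collection $\mathcal S$ of at most $s$ sets $S_\sigma$ that has no thin hitting set.*

*Proof.* Choose $\sigma$ uniformly. A thin set of the first kind misses $S_\sigma$ with probability at least $1/d\ge s^{-(1-\epsilon)}$. A thin set of the second kind misses it with probability at least $(1-1/d)^{(1-\epsilon)\kappa}=s^{-(1-\epsilon)}$.

There are at most $(Nd+1)^{d\ln s}$ thin sets. Hence $s$ independent choices of $\sigma$ admit a thin hitting set with probability at most
$$\exp\big(d\ln s\cdot\ln(Nd+1)-s^\epsilon\big).$$
This is less than 1, because $s^\epsilon\ge s^{\epsilon/2}d\log n$ and $s^{\epsilon/2}/\ln s\to\infty$. ∎

Choose $J_1,\dots,J_N\in[d]$, bits $Y_1,\dots,Y_N$ and an index $i^*\in[N]$, all uniformly and independently. Let
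$$X_0=\{(i,J_i):Y_i=1\},\qquad X_1=X_0\cup(\{i^*\}\times[d]).$$
Give each point of the universe a random owner, which receives the point if it is present.

The instance $X_1$ has at most $m$ points, and its optimum is $d$ by Lemma 17. Any hitting set in $X_1$ of size at most $(1-\epsilon)\kappa$ contains two points of one group, and that group must be $i^*$. So a successful algorithm lets a fixed node identify $i^*$.

Consider an algorithm with $T$ rounds, and fix its random bits and the owners. Let $\Pi$ be its transcript, followed by that node's guess for $i^*$ as a last message. Then $\Pi$ takes at most $2^\ell$ values, where $\ell=O(nWT\log n+\log n)$. No bound on the number of replies per node is needed here.

Fix $i$ and all $J_{i'}$ with $i'\ne i$. For $G\subseteq[d]$, let $P_G$ be the distribution of $\Pi$ when exactly the points $\{i\}\times G$ of group $i$ are present and the other groups are as in $X_0$.

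**Lemma 18.** *If the points of group $i$ have distinct owners, then*
$$\mathrm{TV}(P_\emptyset,P_{[d]})\le\sum_{j=1}^d\mathrm{TV}(P_\emptyset,P_{\{j\}}).$$

*Proof.* Each remaining bit $Y_{i'}$ affects the input of just one node, so Lemma 6 applies. Adding $(i,j)$ changes only the factor of its owner. For $P_\emptyset(\pi)>0$ we therefore have
$$\frac{P_{[d]}(\pi)}{P_\emptyset(\pi)}=\prod_j\rho_j,\qquad\text{where }\rho_j=\frac{P_{\{j\}}(\pi)}{P_\emptyset(\pi)} .$$
Now use $(1-\prod_j\rho_j)_+\le\sum_j(1-\rho_j)_+$ and take expectations under $P_\emptyset$. ∎

On input $X_0$, with all of $J$ fixed, the expected distance of $\mathrm{law}(Y_i\mid\Pi)$ from a fair bit is $\frac12\mathrm{TV}(P_\emptyset,P_{\{J_i\}})$. By Lemma 7, the average of $\mathrm{TV}(P_\emptyset,P_{\{J_i\}})$ over $i$ and $J$ is thus at most $\sqrt{2\ell/N}$. Since $J_i$ is uniform, the sum in Lemma 18 is on average at most $d\sqrt{2\ell/N}$.

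The input $X_0$ is independent of $i^*$, so on $X_0$ the guess is right with probability at most $1/N$. Two points of group $i^*$ share an owner with probability at most $d^2/n$. Averaging over the owners and the random bits, the success probability on $X_1$ is at most
$$\frac1N+\frac{d^2}n+d\sqrt{\frac{2\ell}N}.$$
For this to reach $2/3$ we need $\ell=\Omega(m/d^2)$. Since $m/d^2\ge\sqrt n$, the additive $\log n$ term in $\ell$ is negligible. Hence $T=\Omega(m/(nWd^2\log n))$, which proves Theorem 5.

## 5 Conclusion

In the range of Corollary 4, an approximate hitting set costs $\Theta(\min\{d,\log s/\log\alpha\})$ broadcast times, and choosing communication partners gives no asymptotic advantage over random gossip. Under high load and with sufficiently many sets, the greedy bound is also the limit for the size of a quickly computable solution. It remains open whether the same lower bounds hold in the gossip model with one point per node, and what the exact round complexity is when the work is close to the size of the output.
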